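# CONVEXIFICATION IS OPTIMAL FOR THE RESIDUAL OF SEPARABLE BILEVEL SPLIT VARIATIONAL INEQUALITIES UNLESS P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for bilevel split variational inequalities assume that the constraints have an exact common solution. Assuming P ≠ NP, we determine the residual that can be guaranteed in polynomial time when only an approximate solution is promised, for finite-dimensional problems with polyhedral sets and fixed tolerances. If the mappings act blockwise through any fixed continuous mappings on a polytope, and the input is the split constraint $Ax=b$, then one linear program gives the best possible guarantee, up to an arbitrarily small additive error. We also treat nonseparable problems that have a solution of norm at most $R$ after a perturbation of size $\sigma$. As $\sigma\to0$, the threshold is asymptotic to $\sqrt{\sigma R}$ for affine pseudomonotone mappings with bounded Lipschitz constants. It is asymptotic to $\inf_{s>0}\{\omega(s)+\sigma R/s\}$ for monotone mappings with a computable concave modulus of continuity $\omega$ satisfying $\omega(1)\ge1$. For quadratic pseudomonotone mappings, no residual tending to zero with $\sigma$ can be guaranteed.

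**Keywords.** Bilevel split variational inequality problem; Fixed point constraint; Non-Lipschitz mapping; Convex relaxation; Hardness of approximation

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H_1$, with metric projection $P_C$. A mapping $F:C\to\mathcal H_1$ is called monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$. It is called pseudomonotone if $\langle Fx,y-x\rangle\ge0$ always implies $\langle Fy,y-x\rangle\ge0$. We write $\mathrm{Sol}(C,F)$ for the set of $x\in C$ such that $\langle Fx,y-x\rangle\ge0$ for all $y\in C$. This is the zero set of the natural residual
$$r_F(x)=\|x-P_C(x-Fx)\|.$$

Given a second pair $(Q,G)$ in a space $\mathcal H_2$ and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, Censor, Gibali and Reich [8] introduced the split variational inequality problem, whose solution set is
$$\Omega=\{x\in \mathrm{Sol}(C,F):Ax\in \mathrm{Sol}(Q,G)\}.$$
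Anh [1] solved a strongly monotone variational inequality over $\Omega$ by a linesearch method. Ceng [7] added inertia and the fixed-point constraint of a quasi-nonexpansive mapping $T$. His two algorithms converge strongly for pseudomonotone, weak-to-strong continuous $F$ and $G$, which need not be Lipschitzian. In the basic case, their limit solves
$$\min\{\|x\|:x\in\mathrm{Fix}(T)\cap\Omega\}.\tag{1.1}$$

These theorems require $\mathrm{Fix}(T)\cap\Omega\neq\emptyset$. The system is overdetermined, so an arbitrarily small error in $F$ can destroy this hypothesis. A natural improvement would be a stable version: whenever some feasible point of moderate norm has a small residual, an efficient algorithm finds a comparable point. For a single solvable monotone Lipschitz problem, arbitrarily small residuals can be reached efficiently; see Diakonikolas [9]. We ask how far this remains possible under a split constraint.

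Our main result, Theorem 3.1, answers the question for each fixed separable problem. The nonlinear mappings are known in advance, and only the system $Ax=b$ varies. The best polynomial-time guarantee is an explicit quantity $\Gamma$, which measures how much averaging can increase the residual. For instance, let $(Fx)_i=\mathrm{sgn}(x_i)|x_i|^\nu$ on $[-1,1]^n$, with the mean-square norm. If some feasible point has residual at most $\sigma<1$, then the threshold is exactly $\sigma$ for $\nu\in[\frac12,1]$ and exactly $\sigma^{2\nu}$ for $\nu\in(0,\frac12)$. Theorems 3.2–3.4 give the thresholds for the three nonseparable classes described in the abstract.

The closest earlier results known to us concern particular objectives. NP-hardness was proved by Ge, Jiang and Ye [11] for $\ell_p$ minimization with $p<1$, and by Aswani, Shen and Siddiq [4] for inverse optimization with noisy data. Bellare and Rogaway [5] and Brieden [6] proved inapproximability for quadratic programming and for norm maximization over polytopes, respectively. On the positive side, convexification of a separable problem is nearly exact when there are few coupling constraints; see Udell and Boyd [19]. Theorem 3.1 gives the exact approximation threshold for every continuous block objective when the number of constraints is unrestricted.

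That theorem is similar in spirit to Raghavendra's theorem on constraint satisfaction [14], but it does not need the Unique Games Conjecture. The device of imposing the consistency of labels by linear equations is taken from [2, 12].

Section 2 contains the definitions, two examples and the quoted tools. Section 3 contains the reduction, the algorithms and the matching lower bounds.

## 2. PRELIMINARIES

Polyhedra and matrices have rational data, and running time refers to the Turing model. Tolerances are fixed constants, on which the polynomial time bounds may depend. An algorithm has to succeed only on inputs that satisfy the stated promise. We call a task *NP-hard* if a polynomial-time algorithm for it would imply P = NP.

Let $D\subset\mathbb R^d$ be a polytope with more than one point. Let $\varphi,\chi:D\to\mathbb R$ be continuous, with $\chi$ convex. For a finite family $x=(x_1,\dots,x_n)\in D^n$, put
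$$\|x\|^2=\frac1n\sum_{i}|x_i|^2,\qquad \varphi[x]=\frac1n\sum_i\varphi(x_i),\qquad \chi[x]=\frac1n\sum_i\chi(x_i).$$
Problem (1.1) corresponds to the following choice. Given continuous $F_0:D\to\mathbb R^d$ and $T_0:D\to D$, let $F$ and $T$ act blockwise on $C=D^n$, and set
$$\varphi(u)=|u-P_D(u-F_0u)|^2+|u-T_0u|^2,\qquad \chi(u)=|u|^2.\tag{2.1}$$
Then $\varphi[x]=r_F(x)^2+\|x-Tx\|^2$ and $\chi[x]=\|x\|^2$. Monotonicity passes from $F_0$ to $F$, and quasi-nonexpansiveness passes from $T_0$ to $T$.

An *array* is a family $\xi=(\xi_{ij})\in D^{I\times J}$, where $I$ and $J$ are any positive integers. Its row means $\bar\xi_i=\frac1J\sum_j\xi_{ij}$ form a family $\bar\xi\in D^I$. Define
$$\Gamma(s,c)=\sup\{\varphi[\bar\xi]:\ \xi\text{ is an array with }\varphi[\xi]\le s,\ \chi[\xi]\le c\}.\tag{2.2}$$
A rational pair $(s,c)$ is *admissible* if some array satisfies both inequalities strictly. By repeating entries and rows, two arrays can be merged in any rational proportion. The three averages in (2.2) are then mixed in that proportion.

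In both examples below, $\varphi$ is given by (2.1), $T_0$ is the identity, $c>\max\chi$ and $0<s\le1$.

**Example 2.1.** Let $D=[-1,1]$ and $F_0u=\mathrm{sgn}(u)|u|^\nu$ with $0<\nu\le1$, so that $\varphi(u)=|u|^{2\nu}$. If $\nu\ge\frac12$, then $\varphi$ is convex and $\Gamma(s,c)=s$. If $\nu<\frac12$, then $|u|\le\varphi(u)$, and Jensen's inequality gives
$$\varphi[\bar\xi]\le\Big(\frac1I\sum_i|\bar\xi_i|\Big)^{2\nu}\le\varphi[\xi]^{2\nu}.$$
A single row of zeros and ones gives equality. Hence $\Gamma(s,c)=s^{2\nu}$.

**Example 2.2.** Let $D=[0,\frac54]$ and $F_0\equiv1$, so that $\varphi(u)=\min\{u^2,1\}$. Put $\ell(u)=u^2$ for $u\le\frac12$ and $\ell(u)=u-\frac14$ otherwise. Then $\ell$ is convex and $\ell\le\varphi\le\frac43\ell$, whence $\varphi[\bar\xi]\le\frac43\varphi[\xi]$. Merging the row $(\frac12,\frac54,\frac54)$ with zero rows shows that $\Gamma(s,c)=\min\{\frac43s,1\}$.

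A *Label Cover instance* consists of a bipartite graph $(U,V,E)$ without isolated vertices and maps $\pi_e:\{1,\dots,m\}\to\{1,\dots,m'\}$ for $e\in E$. A labeling $l$ of the vertices satisfies the edge $e=(u,v)$ if $\pi_e(l(u))=l(v)$.

**Lemma 2.1.** [3, 15] *For every $\eta>0$, there are $m,m'$ and a polynomial-time map from 3-CNF formulas to Label Cover instances with the following properties. If the formula is satisfiable, then some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\eta$ of the edges.*

**Lemma 2.2.** [13, 16] *Linear programs and convex quadratic programs with rational data can be solved exactly in polynomial time. The affine hull and a relative interior point of a nonempty polyhedron can also be found in polynomial time.*

**Lemma 2.3.** [10] *Let $S$ be closed and convex, let $u\in S$, and let $g$ be a vector. Then $t\mapsto\|u-P_S(u-tg)\|/t$ is nonincreasing on $(0,\infty)$.*

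## 3. MAIN RESULTS

All our lower bounds rest on one reduction. It shows that linear equations can make an array computationally indistinguishable from its row means.

**Lemma 3.1.** *Fix a rational $\eta>0$ and a rational array $\xi\in D^{I\times J}$, one of whose rows contains a vertex $d_0$ of $D$ and a point $d_1\ne d_0$. From a 3-CNF formula one can compute, in polynomial time, a perfect square $n$, a system $Ax=b$, and a point $a\in D^n$ that is a rearrangement of copies of $\bar\xi$. The set $K=\{x\in D^n:Ax=b\}$ is nonempty, and:*

(i) *if the formula is satisfiable, then $K$ contains a rearrangement $p$ of copies of $\xi$;*

(ii) *otherwise, $\|x-a\|^2\le\eta$ for every $x\in K$.*

*Proof.* Apply Lemma 2.1 with $\eta'=\eta/(\operatorname{diam}D)^2$.

**Step 1.** We construct the system.

Let $\mathcal L$ be the set of families $\mu=(\mu_u)_{u\in U}$, $\mu_u\in\mathbb R^m$, that satisfy two sets of linear equations. First, $\sum_l\mu_u(l)=1$ for every $u$. Second, for every $v\in V$ and $k\le m'$, the number
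$$\nu_v(k)=\sum_{l:\,\pi_e(l)=k}\mu_u(l)$$
is the same for all edges $e=(u,v)$ at $v$. Let $\mathcal L_+$ consist of the nonnegative members of $\mathcal L$.

Index the blocks by triples $(e,i,w)$, where $e=(u,v)\in E$, $i\le I$ and $w\in\{1,\dots,J\}^m$. Set
$$(X\mu)_{e,i,w}=\sum_{l=1}^m\mu_u(l)\,\xi_{i,w_l},\qquad a_{e,i,w}=\bar\xi_i .$$
There are $n=|E|IJ^m$ blocks, and $I,J,m$ are constants. Repeating each block $n$ times makes their number a square and changes no average.

A labeling that satisfies every edge gives a member of $\mathcal L_+$ whose components are coordinate unit vectors. Thus, if linear programming shows that $\mathcal L_+=\emptyset$, the formula is unsatisfiable, and we output the system $x=a$. Otherwise, we output equations $Ax=b$ for the affine space $X(\mathcal L)$, obtained by Gaussian elimination. Only this second case needs further argument.

**Step 2.** We show that $K=X(\mathcal L_+)$.

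Convexity of $D$ gives $X(\mathcal L_+)\subset K$. Conversely, let $\mu\in\mathcal L$ and $X\mu\in D^n$, and fix $u$ and $l$. In the distinguished row, let $w_l$ select $d_1$ and let all other coordinates of $w$ select $d_0$. The corresponding block is $d_0+\mu_u(l)(d_1-d_0)$. It lies in $D$ and $d_0$ is an extreme point, so $\mu_u(l)\ge0$.

**Step 3.** We verify (i) and (ii).

If a labeling $l$ satisfies every edge, then the associated point $p\in K$ has blocks $\xi_{i,w_{l(u)}}$. Each position of $\xi$ is used equally often, which proves (i).

Now let the formula be unsatisfiable, and let $\mu\in\mathcal L_+$. Label the vertices independently according to the distributions $\mu_u$ and $\nu_v$. The edge $e=(u,v)$ is satisfied with probability
$$\sum_k\nu_v(k)^2\ge\sum_l\mu_u(l)^2,$$
where the inequality uses $\mu_u\ge0$. Hence the mean of $\sum_l\mu_u(l)^2$ over the edges is at most $\eta'$. For uniformly random $w$, the vectors $\xi_{i,w_l}$, $l\le m$, are independent with mean $\bar\xi_i$. Therefore
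$$\mathbb E_w\,|(X\mu)_{e,i,w}-\bar\xi_i|^2\le(\operatorname{diam}D)^2\sum_l\mu_u(l)^2.$$
Averaging over $e$ and $i$ proves (ii). $\square$

**Remark 3.1.** Suppose that $p$ fulfills the promise of a task, and that no $x\in K$ with $\|x-a\|^2\le\eta$ is an acceptable answer. Then the task is NP-hard. Indeed, run a polynomial-time algorithm for it up to its time bound. The formula is satisfiable exactly when the algorithm returns a point $x\in K$ with $\|x-a\|^2>\eta$.

The matching algorithm replaces each block by a probability distribution.

**Algorithm 3.1.** **Initial Step:** Fix a rational $\delta>0$. Choose a finite set $Z\subset D$ of rational points such that every $u\in D$ is a convex combination of points $z\in Z$ with $|\varphi(z)-\varphi(u)|\le\delta$ and $|\chi(z)-\chi(u)|\le\delta$. The vertices of a fine rational triangulation will do. Choose rational values $\tilde\varphi,\tilde\chi$ on $Z$ within $\delta$ of $\varphi,\chi$. These choices do not depend on the input.

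**Step 1.** Given $n,A,b$, use linear programming to find probability vectors $\lambda_1,\dots,\lambda_n$ on $Z$ such that the blocks $x_i=\sum_z\lambda_i(z)z$ satisfy $Ax=b$ and
$$\frac1n\sum_{i,z}\lambda_i(z)\tilde\varphi(z)\le s+2\delta,\qquad \frac1n\sum_{i,z}\lambda_i(z)\tilde\chi(z)\le c+2\delta .$$

**Step 2.** Return $x$.

**Theorem 3.1.** *Fix $D,\varphi,\chi$ as in Section 2, an admissible pair $(s,c)$, and $\theta>0$. The input is $(n,A,b)$, with the promise that $K=\{x\in D^n:Ax=b\}$ contains a point $p$ with $\varphi[p]\le s$ and $\chi[p]\le c$.*

(a) *For sufficiently small $\delta$, Algorithm 3.1 finds in polynomial time a point $x\in K$ with $\varphi[x]\le\Gamma(s,c)+\theta$ and $\chi[x]\le c+\theta$.*

(b) *Finding $x\in K$ with $\varphi[x]\le\Gamma(s,c)-\theta$ is NP-hard, even if no bound on $\chi[x]$ is required.*

*Proof.* Write $\Gamma=\Gamma(s,c)$.

**Step 1.** We show that small violations of the constraints in (2.2) can be repaired.

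Choose $\gamma>0$ and an array $\xi^\circ$ with $\varphi[\xi^\circ]\le s-\gamma$ and $\chi[\xi^\circ]\le c-\gamma$. Choose a rational $t\in(0,1)$ with $t(\max\varphi-\min\varphi)\le\theta/4$, and let $3\delta\le\min\{t\gamma,\theta\}$. Suppose that $\varphi[\xi]\le s+3\delta$ and $\chi[\xi]\le c+3\delta$. Merging $\xi$ and $\xi^\circ$ in proportions $1-t$ and $t$ gives an array $\zeta$ with
$$\varphi[\zeta]<s,\qquad\chi[\zeta]<c,\qquad\varphi[\bar\zeta]\ge\varphi[\bar\xi]-\theta/4.\tag{3.1}$$

**Step 2.** We prove (a).

Decomposing the blocks of $p$ as in the Initial Step shows that the linear program is feasible. Clearing denominators in the computed solution gives an array $\xi$ with $\bar\xi=x$, $\varphi[\xi]\le s+3\delta$ and $\chi[\xi]\le c+3\delta$. By (3.1), $\varphi[x]\le\Gamma+\theta/4$. By convexity, $\chi[x]\le\chi[\xi]\le c+\theta$.

**Step 3.** We prove (b).

By (2.2) and (3.1), there is an array $\zeta$ with
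$$\varphi[\zeta]<s,\qquad \chi[\zeta]<c,\qquad \varphi[\bar\zeta]>\Gamma-\theta/2.$$
By continuity, we may take it rational. By repeating entries, we may assume that its rows have length at least two. Repeat its rows many times, and append one row containing two distinct vertices of $D$. The three strict inequalities persist.

Since $\varphi$ is bounded and uniformly continuous, there is $\Lambda>0$ such that
$$|\varphi(u)-\varphi(v)|\le\theta/4+\Lambda|u-v|^2\quad\forall u,v\in D.$$
Apply Lemma 3.1 to $\zeta$ with $\eta\le\theta/(4\Lambda)$. The point $p$ fulfills the promise. On the other hand, $\|x-a\|^2\le\eta$ implies
$$\varphi[x]\ge\varphi[a]-\theta/2=\varphi[\bar\zeta]-\theta/2>\Gamma-\theta.$$
Remark 3.1 finishes the proof. $\square$

**Corollary 3.1.** *Assume* P ≠ NP. *In the setting of Theorem 3.1, the guarantee $\varphi[x]\le s+\theta$ is attainable in polynomial time for every admissible $(s,c)$ and every $\theta>0$ if and only if $\varphi$ is convex.*

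*Proof.* If $\varphi$ is convex, then $\Gamma(s,c)\le s$. Otherwise, by continuity, midpoint convexity fails, so some row $\xi=(u,v)$ has $\varphi[\xi]<\varphi[\bar\xi]$. Take a rational $s$ strictly between these values and a rational $c>\max\chi$. Then $(s,c)$ is admissible and $\Gamma(s,c)>s$, so part (b) applies for small $\theta$. $\square$

By Example 2.2, a loss occurs even for a constant mapping on a box. There the optimal factor for the residual is $2/\sqrt3$ whenever $s\le\frac34$.

We now drop separability and allow a second variational inequality. An *instance* consists of polyhedra $C,Q$ in Euclidean spaces, a matrix $A$ with $\|A\|\le1$, and continuous mappings $F$ on $C$ and $G$ on $Q$. Put
$$K=\{x\in C:Ax\in Q\},\qquad r(x)=\max\{r_F(x),r_G(Ax)\}.$$
A point $p\in K$ is a *$\sigma$-solution* if $p\in\mathrm{Sol}(C,F-e)$ and $Ap\in\mathrm{Sol}(Q,G-e')$ for some constant vectors with $\|e\|+\|e'\|\le\sigma$. For fixed positive rationals $\sigma,R,\varepsilon$, consider the following relaxation of (1.1) with $T=I$.

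> $\mathrm{RES}(\sigma,R,\varepsilon)$: given an instance that has a $\sigma$-solution of norm at most $R$, find $x\in K$ with $\|x\|\le2R$ and $r(x)\le\varepsilon$.

A family of instances is *explicit* if one algorithm evaluates $F$ and $G$ at rational points to any requested tolerance, in polynomial time for each fixed tolerance.

Our hard instances have $G=0$ and $Q=\{b\}$, and we describe them in the mean-square norm of Section 2. Since $n$ is a square, the rational change of variables $x\mapsto x/\sqrt n$ converts this norm into the Euclidean one. Scaling $(A,b)$ ensures $\|A\|\le1$.

Let $\omega:[0,\infty)\to[0,\infty)$ be computable, continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)\ge1$. Then $\omega$ is subadditive, $\omega(s)/s$ is nonincreasing, and $\omega(s)\ge\min\{s,1\}$. Let $\mathcal M(\omega)$ be the class of instances in which $F$ and $G$ are monotone and have modulus of continuity $\omega$. Define
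$$\psi(t)=\inf_{s>0}\{\omega(s)+t/s\}.$$
We have $\psi(t)\to0$ as $t\to0$, and $\psi(t)\ge\min\{2\sqrt t,1\}$. In particular, $\sigma=o(\psi(\sigma R))$ as $\sigma\to0$.

The next algorithm uses the direction of Tseng [18] in an outer approximation scheme of the type in [17]. Its cuts are shifted so that the promised point is never removed.

**Algorithm 3.2.** **Initial Step:** Let $\psi(\sigma R)+\sigma<\varepsilon\le1$. Choose rationals $0<s_1<s_2$ and $\delta>0$ such that, with $\tau=(\sigma+\delta)(R+s_2)$,
$$\beta:=\omega(s_2)+2\delta+\tau/s_1<\varepsilon-\delta.\tag{3.2}$$
This is possible by the definition of $\psi$. Set $K_0=K$ and $k=0$.

**Step 1.** Compute $x^k=P_{K_k}(0)$.

**Step 2.** For each of the triples $(S,H,B)=(C,F,I)$ and $(Q,G,A)$, put $u=Bx^k$ and compute $g$ with $\|g-Hu\|\le\delta$. If $\|u-P_S(u-g)\|\le\varepsilon-\delta$ for both triples, return $x^k$. Otherwise, select a triple for which the test fails.

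**Step 3.** By bisection, find $t\in(0,1]$ such that $y=P_S(u-tg)$ satisfies $s_1\le\|u-y\|\le s_2$. Compute $g'$ with $\|g'-Hy\|\le\delta$.

**Step 4.** Put $w=(u-y)/t-g+g'$ and
$$K_{k+1}=\{z\in K_k:\langle w,y-Bz\rangle\ge-\tau\}.$$
Increase $k$ by one and return to Step 1.

**Theorem 3.2.** *Fix $\omega$ as above and $R>0$.*

(a) *If $\psi(\sigma R)+\sigma<\varepsilon\le1$, then Algorithm 3.2 solves $\mathrm{RES}(\sigma,R,\varepsilon)$ in polynomial time on every explicit family in $\mathcal M(\omega)$. Its output satisfies $\|x\|\le R$.*

(b) *For every $\theta\in(0,1)$ and all sufficiently small $\sigma$, there is an explicit family in $\mathcal M(\omega)$ on which $\mathrm{RES}(\sigma,R,\varepsilon)$ is NP-hard for every $\varepsilon<(1-\theta)\psi(\sigma R)$.*

*Proof.* Steps 1 and 2 prove (a), and Steps 3–5 prove (b).

**Step 1.** We show that the iteration is well defined and retains the promised point $p$.

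By (3.2), $\omega(s_2)<1$, so $s_2\le\omega(s_2)<\varepsilon-\delta$. The function $t\mapsto\|u-P_S(u-tg)\|$ is $\|g\|$-Lipschitz, vanishes at $0$, and exceeds $s_2$ at $1$. Thus the bisection ends after $O(\log(2+\|g\|))$ trials.

Suppose that $p\in K_k$. The projection inequality gives
$$\|x^k\|^2+\|x^k-p\|^2\le\|p\|^2\le R^2,$$
and hence $\|y-Bp\|\le R+s_2$. The vector $(u-y)/t-g$ is normal to $S$ at $y$. By monotonicity and the definition of a $\sigma$-solution,
$$\langle w,y-Bp\rangle\ge\langle g',y-Bp\rangle\ge-(\sigma+\delta)\|y-Bp\|\ge-\tau.$$
So $p\in K_{k+1}$. By induction, $\|x^k\|\le R$ throughout.

**Step 2.** We bound the number of iterations.

Put $s=\|u-y\|$ and $\rho=s/t$. Lemma 2.3 gives $\rho>\varepsilon-\delta>\beta$. Since $\|g'-g\|\le\omega(s_2)+2\delta$, we have $\|w\|\le2\rho$ and
$$\langle w,B(x^k-x^{k+1})\rangle\ge\langle w,u-y\rangle-\tau\ge s(\rho-\omega(s_2)-2\delta)-\tau\ge s_1(\rho-\beta).$$
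Consequently,
$$\|x^{k+1}-x^k\|\ge\gamma:=\frac{s_1}2\Big(1-\frac{\beta}{\varepsilon-\delta}\Big)>0.$$
As $x^{k+1}\in K_k$, it follows that $\|x^{k+1}\|^2\ge\|x^k\|^2+\gamma^2$. At most $R^2/\gamma^2$ cuts are therefore made. This number is a constant, and each iteration is polynomial by Lemma 2.2. The stopping test gives $r(x^k)\le\varepsilon$.

**Step 3.** We construct the hard mapping.

Choose an integer $J>2$ such that $\alpha=2/J$ satisfies $(1-\alpha)^2\ge1-\theta$. Put $\lambda=\sigma/R$. For $t\ge0$ and $y\in[-1,1]$, define
$$h(t,y)=\inf_{s>0}\Big\{(1-\alpha)\,\omega\big((s-y)_+\big)+\frac{\lambda t^2}{s}\Big\},\qquad c_0=h\big((1-\alpha)R,0\big).$$
Then $h(0,0)=0$ and $(1-\theta)\psi(\sigma R)\le c_0\le\psi(\sigma R)$. In particular, $c_0\le1$ for small $\sigma$. With $D=[0,JR]$, let
$$C=D^n\times[-1,1],\qquad F(x,y)=\Big(\lambda x,\ c_0-h\big((\|x\|-\alpha R)_+,\,y\big)\Big).$$
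Restricting the infimum to $s\in[1/N,N]$ changes it by at most $\omega(1/N)+\lambda t^2/N$. Hence $h$ is a fixed computable function, and the family is explicit.

**Step 4.** We show that $F$ is monotone and has modulus $\omega$.

For every $\rho>0$,
$$h(t,y)\le h(t',y')+(1-\alpha)\,\omega\big((\rho+y'-y)_+\big)+\frac{\lambda(t-t')^2}{\rho}.\tag{3.3}$$
To see this, take any $s'>0$ and use $s=s'+\rho$ in the definition of $h(t,y)$. Then apply subadditivity of $\omega$ and the inequality
$$\frac{t^2}{s'+\rho}\le\frac{t'^2}{s'}+\frac{(t-t')^2}{\rho}.$$

Take two points $(x,y),(x',y')\in C$ at distance $d$. Put $u=\|x-x'\|$, $t=(\|x\|-\alpha R)_+$ and $t'=(\|x'\|-\alpha R)_+$, so that $|t-t'|\le u$. If $y>y'$, then (3.3) with $\rho=y-y'$ gives
$$\big(h(t,y)-h(t',y')\big)(y-y')\le\lambda u^2.$$
This is the monotonicity inequality for $F$. The case $y<y'$ is symmetric, and the case $y=y'$ is immediate.

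Next apply (3.3) in both directions with $\rho=\sqrt\lambda\,u$, letting $\rho\downarrow0$ if $u=0$. Since $u\le\min\{d,JR\}$, concavity gives
$$\begin{aligned}\|F(x,y)-F(x',y')\|&\le(1-\alpha)\,\omega\big((1+\sqrt\lambda)d\big)+(\lambda+\sqrt\lambda)u\\&\le\Big[(1-\alpha)(1+\sqrt\lambda)+(\lambda+\sqrt\lambda)\frac{JR}{\omega(JR)}\Big]\omega(d).\end{aligned}$$
The bracket is at most $1$ for small $\sigma$, independently of $n$.

**Step 5.** We apply the reduction.

Use Lemma 3.1 with $\eta=(R/J)^2$ and a single row consisting of one entry $JR$ and $J^2-1$ zeros. Append the equation $y=0$. We have $\|p\|=R$ and $F(p,0)=(\lambda p,0)$. This vector has norm $\sigma$, so $(p,0)$ is a $\sigma$-solution.

On the other hand, $\|a\|=R/J$. Thus $\|x-a\|^2\le\eta$ implies $\|x\|\le\alpha R$. The last coordinate of $F(x,0)$ is then $c_0\le1$, and so $r(x,0)\ge c_0>\varepsilon$. Remark 3.1 applies. $\square$

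For $\omega(s)=Ls^\nu$ with rational $L\ge1$ and $\nu\in(0,1]$, the threshold is therefore asymptotic to
$$\psi(\sigma R)=(1+\nu)\,L^{1/(1+\nu)}\,(\sigma R/\nu)^{\nu/(1+\nu)}.$$
In the Lipschitz case, this is $2\sqrt{L\sigma R}$. For affine mappings the factor $2\sqrt L$ disappears, and pseudomonotonicity suffices.

**Theorem 3.3.** *Fix $L>0$ and $0<\sigma<R$. Consider instances in which $F$ and $G$ are affine with rational coefficients, $L$-Lipschitz on the ambient spaces, and pseudomonotone on $C$ and $Q$, respectively.*

(a) *If $\sqrt{\sigma R}+\sigma\le\varepsilon\le R$, then $\mathrm{RES}(\sigma,R,\varepsilon)$ is solvable in polynomial time.*

(b) *If $\varepsilon<\sqrt{\sigma R}$, then it is NP-hard, even when $F$ is constant and $C$ is a box.*

*Proof.* We may take $L$ rational. Put $\lambda=\sigma/R$ and $\kappa=\varepsilon/(2\sigma)$.

**Step 1.** We introduce a merit function.

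Write $C=\{x:Hx\le h\}$ and $Q=\{u:H'u\le h'\}$. For $x\in K$ and $y,y'\ge0$, set
$$e=Fx+H^\top y,\quad e'=GAx+H'^\top y',\quad g=\langle y,h-Hx\rangle,\quad g'=\langle y',h'-H'Ax\rangle,$$
$$\mathcal J=g+g'+\frac\lambda2\|x\|^2+\frac1{2\lambda}\|e+A^\top e'\|^2+\kappa(\|e\|^2+\|e'\|^2).$$
Every term is nonnegative. At the promised point $p$, the optimality conditions provide multipliers with $g=g'=0$ and $\|e\|+\|e'\|\le\sigma$. There, $\mathcal J\le\sigma R+\sigma\varepsilon/2$. Moreover,
$$\mathcal J=\langle Fx,x\rangle+\langle GAx,Ax\rangle+\langle h,y\rangle+\langle h',y'\rangle+\frac{\|\lambda x-e-A^\top e'\|^2}{2\lambda}+\kappa(\|e\|^2+\|e'\|^2).$$
Since $e$ and $e'$ are affine in $(x,y,y')$, only the first two terms can be nonconvex.

**Step 2.** We remove the nonconvexity by enumerating two scalars.

Let $M$ be the linear part of $F$, let $W$ be the direction space of the affine hull of $C$, and let $x_0$ be a relative interior point of $C$. Let $\Pi$ be the orthogonal projection onto the span of $P_WFx_0$, which has dimension at most one.

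If $v\in W$ and $\Pi v=0$, then $\langle Fx_0,v\rangle=0$. Pseudomonotonicity, applied to $x_0$ and $x_0+tv$ for small $t>0$, gives $\langle Mv,v\rangle\ge0$. Hence, for all $v\in W$ and $\eta>0$,
$$\langle Mv,v\rangle\ge-2L\|v\|\|\Pi v\|-L\|\Pi v\|^2\ge-\eta\|v\|^2-\Lambda\|\Pi v\|^2,\qquad\Lambda=L+L^2/\eta.$$
Define $\Pi'$ in the same way for $(Q,G)$. For any fixed vectors $z,z'$, the quadratic function
$$\mathcal J_{z,z'}=\mathcal J+\eta(\|x\|^2+\|Ax\|^2)+\Lambda\|\Pi x-z\|^2+\Lambda\|\Pi'Ax-z'\|^2$$
is then convex on the affine hull of the feasible set. By Lemma 2.2, it can be minimized in polynomial time.

The assumption in (a) gives $\varepsilon^2-\sigma\varepsilon-\sigma R>0$. Choose a rational $\eta>0$ with
$$2\eta(R^2+1)\le\min\{\varepsilon^2-\sigma\varepsilon-\sigma R,\ \sigma R/2\}.$$
Let $z$ and $z'$ run through rational $\sqrt{\eta/\Lambda}$-nets of the balls of radius $R$ in the ranges of $\Pi$ and $\Pi'$. These nets can be taken of constant size. Return the point $x$ from the program with the least optimal value.

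**Step 3.** We prove (a).

For the net points nearest to $\Pi p$ and $\Pi'Ap$, the added terms at $p$ total at most $2\eta(R^2+1)$. So the returned point satisfies
$$\mathcal J\le\min\{\varepsilon^2-\sigma\varepsilon/2,\ 2\sigma R\}.$$
The second bound gives $\|x\|\le2R$. Put $v=P_C(x-Fx)$. Since $\langle Fx-e,x-v\rangle=\langle y,Hv-Hx\rangle\le g$, we obtain
$$r_F(x)^2\le\langle Fx,x-v\rangle\le g+\|e\|r_F(x)\le\mathcal J+\frac{r_F(x)^2}{4\kappa}\le\Big(1-\frac\sigma{2\varepsilon}\Big)\varepsilon^2+\frac\sigma{2\varepsilon}r_F(x)^2.$$
Thus $r_F(x)\le\varepsilon$. The same argument gives $r_G(Ax)\le\varepsilon$.

**Step 4.** We prove (b).

Choose a rational $c$ with $\varepsilon<c\le\sqrt{\sigma R}$. Let $D=[0,c/\lambda]$, $C=D^n$ and $F\equiv(c,\dots,c)$. Apply Lemma 3.1 with $\eta<(c-\varepsilon)^2$ to a single row in which a fraction $\lambda$ of the entries equal $c/\lambda$ and the others are zero.

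Let $e$ equal $c$ on the support of $p$ and zero elsewhere. Then $p\in\mathrm{Sol}(C,F-e)$, and
$$\|e\|^2=\lambda c^2\le\sigma^2,\qquad\|p\|^2=c^2/\lambda\le R^2.$$
Also $a=(c,\dots,c)$, and the residual vector at $x$ has entries $\min\{x_i,c\}$. Hence $\|x-a\|^2\le\eta$ implies $r(x)\ge c-\sqrt\eta>\varepsilon$. Remark 3.1 applies. $\square$

For pseudomonotone mappings, the positive result stops at degree one.

**Theorem 3.4.** *For every $\sigma>0$ and every $\varepsilon<R/4$, the task $\mathrm{RES}(\sigma,R,\varepsilon)$ is NP-hard for instances in which $C$ is a box, $G=0$, and $F$ is a quadratic mapping that is pseudomonotone and $1$-Lipschitz on $C$.*

*Proof.* Apply Lemma 3.1 with $D=[0,R]$, the single row $(0,R)$, and $\eta=\sigma R$. Then $a=(R/2,\dots,R/2)$. On $C=D^n\times[-R,R]$, define
$$F(x,y)=(0,q(x)),\qquad q(x)=\sigma+\frac R4-\frac{\|x-a\|^2}R,$$
and append the equation $y=0$. Since $\|x-a\|\le R/2$ on $D^n$, the function $q$ is $1$-Lipschitz there and $q\ge\sigma>0$. Thus $F$ is a positive scalar function times a constant vector, and so it is pseudomonotone.

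We have $\|p\|\le R$ and $q(p)=\sigma$, so $(p,0)$ is a $\sigma$-solution. If $\|x-a\|^2\le\eta$, then $r(x,0)=\min\{q(x),R\}\ge R/4$. Remark 3.1 applies. $\square$

**Remark 3.2.** The lower bounds in Theorems 3.2–3.4 persist if the given instance is also required to satisfy $\Omega\ne\emptyset$, as in [1, 7], provided that $C$ may be unbounded.

In each construction $C$ is compact, so $\mathrm{Sol}(C,F)\neq\emptyset$. Add free variables $z$, extend $F$ by zero in these coordinates, and replace $Ax=b$ by $Ax+\delta z=b$, rescaled to have norm at most one. The new instance has an exact solution, possibly of very large norm, and $(p,0)$ remains a $\sigma$-solution.

Any answer $(x,z)$ satisfies $\|Ax-b\|\le2R\delta$. The error bound for a rational linear system has a constant at most exponential in its size [16, Chapter 10]. So a $\delta$ of polynomial bit length places $x$ within any prescribed constant distance of the original set $K$. The residuals have a modulus of continuity independent of $n$. Projecting $x$ onto $K$ therefore gives a residual that is still in the hard range. This suffices, because none of the hardness proofs used the bound on the norm of the answer.
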